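# The Number of Breakpoints of the Robustness Function of an Integral Submodular System

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robustness function of a submodular system gives the largest increase in the minimum weight of a base that a given budget can buy. We determine its worst-case number of breakpoints for integral data, up to a polylogarithmic factor. Suppose that $f$ is monotone, submodular and integer-valued with $f(V)\le R$, that the costs are positive integers with sum at most $C$, and that the weights take at most $\ell$ values, where $2\le\ell\le C$. Then there are at most $3\min\{\ell C,\ \ell R,\ (\ell^2CR)^{1/3}\}$ breakpoints. Examples with unit costs attain this bound within a factor polylogarithmic in $\min\{C,R\}$. For $R\le C$ the examples are spanning tree problems on graphs with parallel edges. In particular, for unit-cost matroids with at most $n$ elements and rank at most $r\le n$, the worst case is $nr^{1/3}$ up to a factor polylogarithmic in $r$.

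## 1 Introduction

Submodular functions underlie many problems that the greedy algorithm solves, such as the minimum spanning tree problem. One way to measure the stability of such a problem is to let an opponent raise the weights, paying $c(v)$ per unit on element $v$. The largest increase of the optimal value, regarded as a function of the opponent's budget, is the robustness function. It is concave and piecewise linear.

Frederickson and Solis-Oba studied this function for spanning trees [9] and matroids [8]. Their analysis gives $\mathrm O(nr)$ breakpoints for a matroid with $n$ elements and rank $r$. Baïou and Barahona [2] treated spanning trees by linear programming, and Jüttner [13] gave a general method for budgeted problems. Nagano [14] extended the robustness function to monotone submodular functions. His algorithm **Lift** traces it in at most $n\ell$ iterations, where $\ell$ is the number of distinct weights, and each iteration uses parametric submodular function minimization.

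Submodular function minimization has since become much faster; see Ene and Nguyen [5]. However, any algorithm that lists the robustness function must spend time on every breakpoint. The bounds $\mathrm O(nr)$ and $n\ell$ take no account of the size of the costs, and we know of no earlier improvement even when all costs equal 1.

In this paper, we ask how many breakpoints an integral system can have. Let $f$ be monotone, submodular and integer-valued with $f(V)\le R$, let the costs be positive integers with $c(V)\le C$, and let $2\le \ell\le C$. We show that the worst case is
$$\Xi(C,R,\ell)=\min\{\ell C,\ \ell R,\ (\ell^2CR)^{1/3}\}$$
up to a factor polylogarithmic in $\min\{C,R\}$. We do not close this remaining gap. For matroids with unit costs, the bound $\mathrm O(nr)$ improves to $3nr^{1/3}$, and graphic matroids show that the exponent $1/3$ is best possible.

The upper bound is a short lattice point count in the manner of Jarník [12]. It treats the level sets of the weights as unrelated sets. In fact they are nested, and consecutive ones may differ in a single element, so one might expect a much smaller answer. The main part of this paper shows that nesting saves at most a polylogarithmic factor.

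Our construction combines Farey fractions, which also give the extremal polygons for Jarník's bound, with two binary counters. Counters and doubling constructions are familiar from lower bounds for parametric network problems [1, 15]. Reusing one example on several parameter ranges is in the spirit of Eppstein's packing argument [7]. The order $nr^{1/3}$ also occurs for minimum bases of matroids under linearly varying weights [3, 6]. That is a different problem, and we do not use those results.

Section 2 relates breakpoints to critical values of restrictions of $f$. Section 3 proves the two bounds, and Section 4 gives applications.

## 2 Preliminaries

**The robustness function.** Let $f:2^V\to\mathbb R$ be monotone and submodular, with $f(\varnothing)=0$ and $f(V)>0$. Its base polytope is
$$\mathbf B(f)=\{x\in\mathbb R^V: x(Y)\le f(Y)\ (\forall Y\subseteq V),\ x(V)=f(V)\}.$$
Put $\varphi(w)=\min_{x\in\mathbf B(f)}\langle w,x\rangle$. Given weights $w\in\mathbb R^V$ and positive costs $c\in\mathbb R^V$, the robustness function is
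$$F(\beta)=\max_z\{\varphi(w+z)-\varphi(w): z\ge\mathbf 0,\ \langle c,z\rangle\le\beta\}\qquad(\beta\ge0).$$
As the value of a linear program, $F$ is concave and piecewise linear. A breakpoint of a piecewise linear function is an interior point of its domain where the slope changes.

Let $w_1<\dots<w_\ell$ be the distinct weights, and call $L_i=\{v:w(v)\le w_i\}$ a level set. The greedy algorithm [4] gives
$$\varphi(w)=w_\ell f(V)-\sum_{i<\ell}(w_{i+1}-w_i)f(L_i).\tag{1}$$

**Critical values.** For $L\subseteq V$, define
$$\psi_L(\mu)=\max_{Y\subseteq L}\{c(Y)-\mu f(Y)\}\qquad(\mu>0).$$
We call the breakpoints of $\psi_L$ the critical values of $L$. They are the reciprocals of the critical values of the principal partition of the restriction to $L$ (see [10]). Let $\sigma$ be the largest $\mu$ such that $\mu x\le c$ for some $x\in\mathbf B(f)$. The next lemma follows from the Lagrangian view of the budget constraint used in [2, 13].

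**Lemma 1** *The number of breakpoints of $F$ equals the number of values $\mu<\sigma$ that are critical for at least one of $L_1,\dots,L_{\ell-1}$.*

PROOF: For $\lambda\ge0$, let $F^*(\lambda)=\sup_{\beta\ge0}\{F(\beta)-\lambda\beta\}$. Linear programming duality gives
$$F^*(\lambda)+\varphi(w)=\min\{\langle w,x\rangle:x\in\mathbf B(f),\ x\le\lambda c\},\tag{2}$$
which is finite exactly when $\lambda\ge1/\sigma$. In that case, by the reduction theorem for polymatroids [4, 10], the feasible set is the base polytope of the submodular function
$$g(L)=\min_{Y\subseteq L}\{f(Y)+\lambda c(L\setminus Y)\}=\lambda c(L)-\lambda\psi_L(1/\lambda),$$
and $g(V)=f(V)$. Apply (1) to $g$. On $[1/\sigma,\infty)$, the function $F^*$ is then an affine function plus
$$\sum_{i<\ell}(w_{i+1}-w_i)\,\lambda\psi_{L_i}(1/\lambda).$$
Every term is convex in $\lambda$, so no breakpoints cancel.

Finally, suppose $F$ has slopes $\lambda_0>\dots>\lambda_k$, and hence $k$ breakpoints. Then $F^*$ has domain $[\lambda_k,\infty)$, and its breakpoints are $\lambda_0,\dots,\lambda_{k-1}$. □

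**Neighboring fractions.** Suppose integers $q,q'$ and positive integers $p,p'$ satisfy $q'p-qp'=1$. The map
$$\mu(\theta)=\frac{q+\theta q'}{p+\theta p'}\qquad(\theta\ge0)\tag{3}$$
increases from $q/p$ towards $q'/p'$. At $\mu=\mu(\theta)$ we have
$$q-\mu p=\frac{-\theta}{p+\theta p'},\qquad q'-\mu p'=\frac1{p+\theta p'},\qquad \frac{d\mu}{d\theta}=\frac1{(p+\theta p')^2}.\tag{4}$$

We use two standard facts [11]. First, there are $\Theta(N/\log N)$ primes in $(N,2N]$. Second, the reduced fractions in $[0,1]$ with denominator at most $G$ form $\Theta(G^2)$ consecutive pairs, each satisfying $q'p-qp'=1$.

A quantity is polylogarithmic in $x\ge1$ if it is at most $\log_2^\kappa(4x)$ for an absolute constant $\kappa$. Graphs may have parallel edges.

## 3 The number of breakpoints

### 3.1 The upper bound

**Lemma 2** *Suppose $f$ and $c$ are integral, $f(V)\le R$ and $c(V)\le C$. Then any $\ell$ subsets of $V$ have at most $3\,\Xi(C,R,\ell)$ distinct critical values in total.*

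PROOF: Let $L$ have critical values $\mu_1>\dots>\mu_k$. Choose maximizers $Y_0,\dots,Y_k$ for the linear pieces of $\psi_L$, from right to left. Then $\mu_j=x_j/y_j$, where
$$x_j=c(Y_j)-c(Y_{j-1}),\qquad y_j=f(Y_j)-f(Y_{j-1})$$
are positive integers. Since $\sum_jx_j\le C$ and $\sum_jy_j\le R$, we have $k\le\min\{C,R\}$.

Suppose the $\ell$ sets have $b>0$ distinct critical values. Choose one such pair $(x,y)$ for each value. The pairs are distinct, and the sum of $x/C+y/R$ over them is at most $2\ell$. So at least $b/2$ of them satisfy $x/C+y/R\le4\ell/b$. Their unit squares $[x-1,x]\times[y-1,y]$ lie in a triangle of area $8\ell^2CR/b^2$. Therefore $b^3\le16\ell^2CR$. □

Lemmas 1 and 2 give the first half of our result.

**Theorem 3** *If $f$ and $c$ are integral, $f(V)\le R$, $c(V)\le C$, and $w$ takes at most $\ell$ values, then $F$ has at most $3\,\Xi(C,R,\ell)$ breakpoints.*

### 3.2 Growing hypergraphs

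We first prove a lower bound in a more flexible model. A growing hypergraph consists of a node set $U$, positive integer sizes $\rho(u)$, and nested multisets $E_1\subseteq\dots\subseteq E_M$ of nonempty subsets of $U$, called hyperedges. We refer to $1,\dots,M$ as its stages. Let $e_i(S)$ count the members of $E_i$ contained in $S$, and put
$$\eta_i(\mu)=\max_{S\subseteq U}\{e_i(S)-\mu\rho(S)\}\qquad(\mu>0).$$

**Proposition 4** *For each $M\ge1$ there are a growing hypergraph with $M$ stages and an integer $K$, polylogarithmic in $M$, such that:*

(4.a) *$\rho(U)\le KM$, and every hyperedge has at most $K$ nodes;*

(4.b) *each node $u$ lies in at most $K\rho(u)$ members of $E_M$;*

(4.c) *the functions $\eta_i$ have at least $M^{4/3}/K$ distinct breakpoints in total.*

Roughly speaking, we use about $M^{2/3}$ rounds, each working near its own fraction $q/p$. In a round, about $M^{1/3}$ groups of nodes each produce one breakpoint per stage. A binary counter shared by the groups moves all these breakpoints at once, for about $M^{1/3}$ stages. Hyperedges cannot be deleted, so a second counter disables those of earlier rounds.

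Choose $D$ with $8^D\le M<8^{D+1}$ and put $T=2^D$. We may assume that $D$ exceeds a fixed constant, since otherwise one node with one hyperedge suffices. We construct $T^3$ stages and repeat the last one as needed. The stages are the pairs $(s,t)$ with $0\le s<T^2$ and $0\le t<T$, in lexicographic order. Round $s$ consists of the stages $(s,\cdot)$.

**Windows.** Write $t_a$ for binary digit $a$ of $t$, and $2^{\nu(j)}$ for the largest power of two dividing $j$. Define $\tau(t)=\sum_{j=1}^t2^{\nu(j)}$. Direct counting gives
$$\tau(2^a)=(a+2)2^{a-1},\qquad\tau(t)=\sum_at_a\tau(2^a).\tag{5}$$
Moreover,
$$\tau(t)-\tau(t')\ge2^a\quad\text{if } t'<t\text{ and }t'_a\ne t_a,\tag{6}$$
because $(t',t]$ then contains a multiple of $2^a$.

Put $N=2(D+1)\tau(T)=(D+1)(D+2)T$, and let $\Pi$ be the set of primes in $(N,2N]$. Then $|\Pi|\le N$ and $|\Pi|=\Theta(DT)$.

List the fractions in $(1,2)$ with denominator in $\Pi$ as $\phi_0<\phi_1<\cdots$. Consecutive ones differ by at least $1/(4N^2)$. There are at least $N|\Pi|$ of them, which for large $D$ exceeds $8\tau(T^2)=8(D+1)T^2$.

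Round $s$ uses the fraction $q/p=\phi_{8\tau(s)}$ and the integers $q',p'$ with $q'p-qp'=1$ and $1\le p'<p$. Let $\mu_s$ be the corresponding map (3). The window of stage $(s,t)$ is
$$I_{s,t}=\mu_s(J_t),\qquad\text{where } J_t=\left[\frac{\tau(t)}{\tau(T)},\ \frac{\tau(t)+1/2}{\tau(T)}\right]\subseteq[0,1).$$

By (4), the derivative of $\mu_s$ on $[0,1]$ lies between $1/(16N^2)$ and $1/N^2$. Also $\tau(T)\le N/4$. Hence the windows lie in $(1,3)$ and occur from left to right in the order of the stages, with
$$\min I_{s,t}-\max I_{s',t'}\ \ge\ \begin{cases}(\tau(s)-\tau(s'))/N^2&\text{if }s'<s,\\[2pt] (\tau(t)-\tau(t'))/(8N^3)&\text{if }s'=s,\ t'<t.\end{cases}\tag{7}$$

**Items.** For $X\in\Pi$ and $0\le a<D$, put $y_{X,a}=\lceil X\tau(2^a)/\tau(T)\rceil$. Then
$$1\le y_{X,a}\le X,\qquad y_{X,a}\le4(D+1)\tau(2^a)\le2(D+1)^22^a.\tag{8}$$
Define
$$\theta_{X,t}=\frac1X\Big(1+\sum_at_ay_{X,a}\Big).$$
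By (5), $\theta_{X,t}$ exceeds $\tau(t)/\tau(T)$ by a positive amount smaller than $(D+1)/N=1/(2\tau(T))$. So it lies in the interior of $J_t$. Its reduced denominator is the prime $X$. Consequently, all the numbers $\mu_s(\theta_{X,t})$ are distinct.

For each $X\in\Pi$ we introduce $D+1$ items: a body $X$, and attachments $(X,a)$ for $0\le a<D$. In round $s$, item $\iota$ is assigned an integer vector $(q_\iota,p_\iota)$ as follows:
$$(q_X,p_X)=X(q,p)+(q',p'),\qquad(q_{X,a},p_{X,a})=y_{X,a}(q',p').$$
Note that $1\le p_\iota<8N^2$. At $\mu=\mu_s(\theta)$, equation (4) gives
$$q_X-\mu p_X=\frac{1-\theta X}{p+\theta p'},\qquad q_{X,a}-\mu p_{X,a}=\frac{y_{X,a}}{p+\theta p'}.\tag{9}$$

**Nodes.** There are three kinds of nodes:

- a stock node $u(\iota,i,j)$ of size $2^i$, for each item $\iota$, each $i\ge0$ with $2^i<8N^2$, and each integer $j$ with $0\le j<T^2/2^i$;
- counter gates $g_0,\dots,g_{D-1}$;
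- clock gates $h_0,\dots,h_{2D-1}$.

All gates have the same size $H$, specified below. In round $s$, item $\iota$ uses the set
$$U_\iota=\{u(\iota,i,\lfloor s/2^i\rfloor):\text{binary digit }i\text{ of }p_\iota\text{ is }1\}.$$
These sets are pairwise disjoint, and $\rho(U_\iota)=p_\iota$.

In stage $(s,t)$, gate $g_a$ is open if $t_a=1$, and gate $h_b$ is open if $s_b=0$. All other gates are closed.

**Hyperedges.** We add loops, which are singletons, and item edges. An item edge is never counted as a loop, even if it is a singleton.

At the start of round $s$, raise the number of loops at every stock node $u$ to $\lfloor\rho(u)q/p\rfloor$. Define
$$e_X=U_X\cup\{h_b:s_b=0\},\qquad e_{X,a}=e_X\cup U_{X,a}\cup\{g_a\}.$$
For each item $\iota$, add
$$n_\iota=q_\iota-\sum_{u\in U_\iota}\lfloor\rho(u)q/p\rfloor$$
copies of the item edge $e_\iota$. Equation (9) at $\theta=0$ shows that $0<q_\iota-p_\iota q/p\le2$. Thus $1\le n_\iota\le2+|U_\iota|=\mathrm O(D)$.

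Let $W$ be the largest number of item edges added in one round. It does not depend on $H$, and $W=\mathrm O(D^2N)$. Set
$$H=8N^3\big(1+2(D+1)^2\big)+N^2(W+1).$$
Finally, in stage $(s,t)$, raise the number of loops at each open gate to $\lceil H\max I_{s,t}\rceil$. The fractions and the windows move to the right, so none of these steps requires a deletion.

The surplus of a node $u$ at $\mu$ is its current number of loops minus $\mu\rho(u)$.

**Lemma 5** *In stage $(s,t)$, let $\mu\in I_{s,t}$. Stock nodes have nonpositive surplus, and open gates have nonnegative surplus. A closed gate $g_a$ has surplus at most $-2(D+1)^22^a$, and a closed gate $h_b$ has surplus at most $-2^bW$.*

PROOF: The first two claims follow from $q/p\le\mu\le\max I_{s,t}$.

Suppose $g_a$ is closed. If it has never been open, its surplus is at most $-H$. Otherwise it was last open in an earlier round, or in a stage $(s,t')$ with $t'_a\ne t_a$. By (6), (7) and $2^a\le N$, that window lies at least $2^a/(8N^3)$ to the left of $\mu$. In all cases the surplus is at most $1-H2^a/(8N^3)$.

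Every clock gate is open in round 0. So a closed $h_b$ was last open in a round $s'<s$ with $s'_b\ne s_b$. By (6) and (7), its surplus is at most $1-H2^b/N^2$. The choice of $H$ gives both bounds. □

**Lemma 6** *Let $\gamma(\mu)$ be the total surplus of the open gates in stage $(s,t)$. For $\theta\in J_t$ and $\mu=\mu_s(\theta)$,*
$$\eta_{(s,t)}(\mu)=\gamma(\mu)+\sum_{X\in\Pi}\max\left\{0,\ \frac{X(\theta_{X,t}-\theta)}{p+\theta p'}\right\}.\tag{10}$$

PROOF: Fix $S\subseteq U$. The contribution of an item $\iota$ is the total surplus of $U_\iota\cap S$, plus $n_\iota$ if $e_\iota\subseteq S$. It equals $q_\iota-\mu p_\iota$ if $e_\iota\subseteq S$, and it is nonpositive otherwise. The objective value of $S$ is the sum of these contributions, the surpluses of its gates and unused stock nodes, and the number of item edges from earlier rounds that it contains. We bound the terms in four groups.

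First, consider an item edge from a round $s'<s$. Let $b$ be the highest digit in which $s'$ and $s$ differ. Then $s'_b=0$ and $s_b=1$, so the edge contains the gate $h_b$, which is now closed. Each $b$ arises from at most $2^b$ rounds, and hence from at most $2^bW$ edges. By Lemma 5, old item edges and closed clock gates together contribute at most 0.

Second, suppose $t_a=0$. If $g_a\notin S$, every attachment $(X,a)$ contributes at most 0. If $g_a\in S$, then by (8), (9) and $|\Pi|\le N<p$, these attachments contribute at most $2(D+1)^22^a$ in total. The negative surplus of $g_a$ offsets this amount.

Third, unused stock nodes contribute at most 0, and open gates contribute at most $\gamma(\mu)$.

Fourth, consider a body $X$ together with its attachments $(X,a)$ with $t_a=1$. If $e_X\not\subseteq S$, each of these items contributes at most 0. Otherwise, by (9), their total is at most
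$$\frac{1-\theta X+\sum_at_ay_{X,a}}{p+\theta p'}=\frac{X(\theta_{X,t}-\theta)}{p+\theta p'}.$$
This proves that the left side of (10) is at most the right side.

For the converse, let $S$ consist of the open gates and, for each $X$ with $\theta_{X,t}>\theta$, the set $U_X$ and the sets $U_{X,a}$ with $t_a=1$. This set contains the item edges of all the chosen items. Its value is therefore at least the right side of (10). □

PROOF OF PROPOSITION 4: By (9), each fraction in (10) is a strictly decreasing affine function of $\mu$. It vanishes at $\mu_s(\theta_{X,t})$, an interior point of $I_{s,t}$. Since $\gamma$ is affine, this point is a breakpoint. We obtain $|\Pi|T^3\ge T^4\ge M^{4/3}/16$ distinct breakpoints, which proves (4.c).

For fixed $\iota$ and $i$, the stock nodes have total size at most $T^2+2^i\le9N^2$. There are $\mathrm O(D^2N)$ pairs $(\iota,i)$, and there are $3D$ gates of size $H=\mathrm O(D^2N^3)$. Thus $\rho(U)=\mathrm O(D^3N^3)=\mathrm O(D^9M)$. Every hyperedge has $\mathrm O(D)$ nodes. This proves (4.a).

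A gate has at most $3H$ loops and lies in at most $WT^2\le H$ item edges. A stock node $u$ has at most $2\rho(u)$ loops. It is used in at most $\rho(u)$ rounds, and in each of them it lies in $\mathrm O(D^2)$ item edges. This proves (4.b). □

### 3.3 From hypergraphs to graphs

Let $\Gamma$ be a loopless graph on a vertex set $\Omega$, and let $e(A)$ count its edges inside $A\subseteq\Omega$. Given integer vectors $d_1\le d_2\le\cdots$ on $\Omega$, define
$$\Psi_i(\mu)=\max_{A\subseteq\Omega}\{e(A)+d_i(A)-\mu|A|\}.\tag{11}$$
In this subsection, $\Lambda$ denotes a quantity polylogarithmic in $GM$. Its exponent may increase from one lemma to the next.

**Lemma 7** *For positive integers $G$ and $M$, there are a graph $\Gamma$, integer vectors $d_1\le\dots\le d_M$ and an integer $1\le\Delta\le\Lambda$ with the following properties. The graph has at most $\Lambda G^3M$ vertices. All degrees and all $|d_i(v)|$ are at most $\Delta$. The functions $\Psi_i$ have at least $G^2M^{4/3}/\Lambda$ distinct breakpoints in $(0,1)$.*

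PROOF: Take the hypergraph of Proposition 4. Fix consecutive fractions $q/p<q'/p'$ among those in $[0,1]$ with denominator at most $G$. We build a graph whose vertices are divided into clusters.

For each node $u$, create a cluster $\Omega_u$ of $p\rho(u)$ vertices. Put $d_i(v)=1$ at $q\rho(u)$ of them and $d_i(v)=0$ at the others.

For each $e\in E_M$, counted with multiplicity, create a cluster $\Omega_e$ of $p'$ vertices. Put $d_i(v)=1$ at $q'$ of them and $d_i(v)=0$ at the others. At one fixed vertex of $\Omega_e$, subtract $|e|$, and subtract a further 1 in the stages where $e\notin E_i$.

For each incidence $u\in e$, add one edge between $\Omega_u$ and $\Omega_e$, called a link. By (4.a) and (4.b), the endpoints can be distributed so that each vertex meets at most $K$ links. At this point, for $0\le\mu\le1$, adding or removing one vertex changes the objective in (11) by at most $2K+2$.

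Next we tie each cluster together. Identify a cluster of $k$ vertices with $\mathbb Z/k\mathbb Z$. For each vertex $v$ and each $j\ge0$ with $2^j<k$, add $4K+4$ parallel edges from $v$ to $v+2^j$, and subtract $4K+4$ from every $d_i(v)$. If $A$ meets the cluster in $A'$, this lowers the objective by
$$(4K+4)\sum_j|(A'+2^j)\setminus A'|.\tag{12}$$
Every shift $x\in\{0,\dots,k-1\}$ is a sum of distinct powers $2^j<k$. So the sum in (12) is at least $|(A'+x)\setminus A'|$. Averaging over $x$ shows that it is at least
$$\frac{|A'|(k-|A'|)}k\ \ge\ \frac12\min\{|A'|,\ k-|A'|\}.$$
The penalty (12) vanishes when $A'$ is empty or is the whole cluster. Replacing $A'$ by the nearer of these two sets therefore does not decrease the objective. Hence, for $0\le\mu\le1$, a union of clusters attains the maximum in (11).

Let $\mu=\mu(\theta)$ as in (3), with $\theta>0$, and put $\xi=1/(p+\theta p')\le1$. Suppose the chosen node clusters correspond to $S\subseteq U$. By (4), they contribute $-\xi\theta\rho(S)$. Choosing $\Omega_e$ adds $\xi-|e\setminus S|$ if $e\in E_i$, and one less otherwise; this includes its links. The addition equals $\xi$ when $e\in E_i$ and $e\subseteq S$, and is nonpositive in all other cases. Therefore
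$$\Psi_i(\mu(\theta))=\frac{\eta_i(\theta)}{p+\theta p'}.$$
The change of variable has positive derivative, and the factor $1/(p+\theta p')$ is smooth and positive. So each breakpoint of $\eta_i$ gives a breakpoint of $\Psi_i$ in $(q/p,q'/p')$.

Since $|E_M|\le K^2M$, this graph has at most $2GK^2M$ vertices. Its degrees and the values $|d_i(v)|$ are $\mathrm O(K\log(4GKM))$. Now take the disjoint union over all $\Theta(G^2)$ consecutive pairs. The convex functions $\Psi_i$ add, and the intervals $(q/p,q'/p')$ are disjoint, so the numbers of breakpoints found above add as well. □

**Lemma 8** *For positive integers $P,B,G,M$, there are a graph $\Gamma$ of maximum degree at most $\Delta$, an integer $Z>\Delta$, and integer vectors $\mathbf 0\le d_1\le\dots\le d_{BM}\le Z\mathbf 1$, such that $|\Omega|\le\Lambda PG^3M$ and $Z\le\Lambda PB$. The functions $\Psi_i$ have at least $PBG^2M^{4/3}/\Lambda$ distinct breakpoints in $(\Delta,Z)$.*

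PROOF: Take $P$ disjoint copies of the graph in Lemma 7, and run through its $M$ vectors $B$ times. In copy $x\in\{0,\dots,P-1\}$ and pass $j\in\{0,\dots,B-1\}$, add $2\Delta(1+x+Pj)$ to every coordinate. The original coordinates lie in $[-\Delta,\Delta]$, so the new sequence is nonnegative and nondecreasing.

Adding a constant to all coordinates translates the breakpoints by that constant. The $PB$ constants are distinct integers, so the translates of $(0,1)$ are disjoint. The claim follows with $Z=2\Delta PB+\Delta$. □

### 3.4 The lower bound

We now realize the functions $\Psi_i$ on the level sets of a submodular system.

**Lemma 9** *For positive integers $P,B,G,M$, there is an instance of each of the following two kinds. Both have unit costs, at most $BM+1$ distinct weights, and a robustness function with at least $PBG^2M^{4/3}/\Lambda$ breakpoints.*

(9.a) *$f$ is the rank function of a graphic matroid, $f(V)\le\Lambda PG^3M$, and $|V|\le\Lambda P^2BG^3M$.*

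(9.b) *$f$ is monotone, submodular and integer-valued, $|V|\le\Lambda\max\{PG^3M,\ BM\}$, and $f(V)\le\Lambda P^2BG^3M$.*

PROOF: Use the data of Lemma 8, with $d_0=\mathbf 0$. In both constructions, let $L^{(i)}$ be the set of elements of weight at most $i$, for $1\le i\le BM$. When nonempty, it is a level set other than $V$.

(9.a) Give every edge of $\Gamma$ weight 1, and add a root vertex $o$. Join each $v\in\Omega$ to $o$ by $d_i(v)-d_{i-1}(v)$ edges of weight $i$, for each $i$, and by $Z$ edges of weight $BM+1$. The rank is $|\Omega|$, and there are at most $3Z|\Omega|$ edges. The heaviest edges form $Z$ disjoint spanning trees, so $\sigma\ge Z$.

Let $\mu\ge\Delta$ and $Y\subseteq L^{(i)}$. A component of $Y$ that avoids $o$ and has $k\ge2$ vertices has at most $\Delta k/2\le\mu(k-1)$ edges. It contributes at most 0 to $|Y|-\mu f(Y)$. The component on $A\cup\{o\}$ contributes at most $e(A)+d_i(A)-\mu|A|$.

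Conversely, for any $A\subseteq\Omega$, the edges of $L^{(i)}$ inside $A\cup\{o\}$ number $e(A)+d_i(A)$ and have rank at most $|A|$. Thus $\psi_{L^{(i)}}=\Psi_i$ on $[\Delta,\infty)$, and Lemma 1 applies.

(9.b) Let each $v\in\Omega$ be an element of weight 1 that covers $2Z$ points of its own. For each $i$, select $d_i(v)-d_{i-1}(v)$ previously unselected points of each $v$. Divide all the points selected at step $i$ into as few groups of size at most $Z$ as possible. For each group, create a helper element of weight $i$ that covers it. There are at most $BM+|\Omega|$ helpers.

For a set $Y$ of these elements, define
$$f(Y)=(\text{number of points covered by }Y)-e(Y\cap\Omega).$$
This function is submodular. It is also monotone, since adding $v\in\Omega$ covers at least $Z>\Delta$ new points.

Add $2|\Omega|$ further elements of weight $BM+1$. On any set containing one of them, give $f$ its maximum value $2Z|\Omega|-e(\Omega)$. Marginal values remain nonnegative and nonincreasing. Dividing $f(V)$ equally among these last elements gives a base with coordinates at most $Z$, so $\sigma\ge1/Z$. We have $|V|\le4|\Omega|+BM$ and $f(V)\le2Z|\Omega|$.

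Let $\lambda\ge Z$. Adding a helper to $Y$ never decreases $\lambda|Y|-f(Y)$. If $L^{(i)}$ contains $k_i$ helpers, it follows that
$$\begin{aligned}\lambda\psi_{L^{(i)}}(1/\lambda)&=\max_{A\subseteq\Omega}\{\lambda(k_i+|A|)-2Z|A|-d_i(\Omega\setminus A)+e(A)\}\\&=\lambda k_i-d_i(\Omega)+\Psi_i(2Z-\lambda).\end{aligned}$$
Each breakpoint $\mu<Z$ of $\Psi_i$ therefore gives the critical value $1/(2Z-\mu)<1/Z\le\sigma$. Lemma 1 applies again. □

**Theorem 10** *There is an absolute constant $\kappa$ with the following property. For all integers $R\ge1$ and $2\le\ell\le C$, there is a monotone integer-valued submodular function with $|V|\le C$ and $f(V)\le R$, and a weight vector with at most $\ell$ values, whose robustness function under unit costs has at least*
$$\frac{\Xi(C,R,\ell)}{\log_2^\kappa(4\min\{C,R\})}$$
*breakpoints. If $R\le C$, then $f$ can be chosen to be the rank function of a graphic matroid.*

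PROOF: Put $m_0=\min\{C,R\}$ and $m_1=\max\{C,R\}$. Let $\kappa_0$ be an exponent that works in Lemma 9, and now fix $\Lambda=\log_2^{\kappa_0}(4m_0)$.

If $m_0<\Lambda$, take $\ell$ parallel edges with distinct weights. Then $\psi_{L_i}(\mu)=\max\{0,i-\mu\}$ and $\sigma=\ell$. So there are $\ell-1\ge\ell m_0/(2\Lambda)$ breakpoints, which suffices.

Otherwise, define
$$r=\frac{m_0}\Lambda,\qquad l=\min\Big\{\ell-1,\ \frac C\Lambda\Big\},\qquad J=\min\Big\{\frac{m_1}{m_0},\ lr\Big\}.$$
These numbers are at least 1, and $l\ge\ell/(2\Lambda)$. Choose real parameters
$$B=\min\{J,l\},\qquad P=J/B,\qquad M=l/B,\qquad G=\big(r/(PM)\big)^{1/3}.$$
We have $J/l\le r$ and $l/J=\max\{lm_0/m_1,\ 1/r\}\le r$. Hence $PM=\max\{J/l,\ l/J\}\le r$, and all four parameters are at least 1. They satisfy
$$PG^3M=\frac{m_0}\Lambda,\qquad P^2BG^3M=Jr\le\frac{m_1}\Lambda,\qquad BM=l,$$
and
$$PBG^2M^{4/3}=(Jl^2r^2)^{1/3}=\min\Big\{\Big(\frac{l^2CR}{\Lambda^2}\Big)^{1/3},\ lr\Big\}\ge\frac{\Xi(C,R,\ell)}{2\Lambda^2}.$$

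Round the four parameters down. This does not increase any of the size bounds, and it reduces $PBG^2M^{4/3}$ by a factor of at most $2^6$. Since $GM\le m_0$, Lemma 9 holds with our $\Lambda$. Use (9.a) if $R\le C$, and (9.b) otherwise. The resulting instance meets all the size requirements and has at least $\Xi(C,R,\ell)/(2^7\Lambda^3)$ breakpoints. □

## 4 Applications

### 4.1 Matroids and spanning trees

Taking $C=\ell=n$ and $R=r$ in Theorems 3 and 10 gives the following.

**Corollary 11** *Let $n\ge2$ and $1\le r\le n$. Under unit costs, the robustness function of any matroid with at most $n$ elements and rank at most $r$ has at most $3nr^{1/3}$ breakpoints. For some graphic matroid within these limits, it has at least $nr^{1/3}/\log_2^\kappa(4r)$.*

**Packing bases.** For $0<\mu\le\sigma$, the minimum weight of a fractional packing of $\mu$ bases under capacities $c$ is
$$\min\{\langle w,x\rangle:x\in\mu\mathbf B(f),\ x\le c\}.$$
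By (2), this equals $\mu\,(F^*(1/\mu)+\varphi(w))$, so it has as many breakpoints as $F$. Both bounds of Corollary 11 therefore apply to minimum-weight fractional packings under unit capacities, with spanning trees attaining the lower bound.

**Principal partitions under insertions.** Insert the elements of a matroid one at a time, and record the critical values of each restriction under unit costs. By Lemma 2, at most $3nr^{1/3}$ distinct values appear. Inserting the edges of the graph in Corollary 11 in order of weight produces at least $nr^{1/3}/\log_2^\kappa(4r)$ of them.

### 4.2 The algorithm Lift

The algorithm **Lift** is optimal at every intermediate budget [14, Theorem 18], and it gains at a constant rate during each iteration. For a sufficiently large budget, it thus needs at least one iteration per linear piece of $F$. Since $\Xi(n,\ell n^2,\ell)=n\ell$, Theorem 10 shows that the iteration bound of [14] is nearly tight already for unit costs and polynomially bounded function values.

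**Corollary 12** *For $2\le\ell\le n$, there is a unit-cost instance with at most $n$ elements, at most $\ell$ distinct weights, and integer-valued $f$ with $f(V)\le\ell n^2$, on which **Lift** makes at least $n\ell/\log_2^\kappa(4n)$ iterations.*

Theorem 3 does not bound the number of iterations of **Lift** from above, since several iterations may have the same slope.

## References

[1] M. Allman, V. Lo and S. T. McCormick: Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters*, **50** (2022), pp. 84–90.

[2] M. Baïou and F. Barahona: A linear programming approach to increasing the weight of all minimum spanning trees. *Networks*, **52** (2008), pp. 227–234.

[3] T. K. Dey: Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry*, **19** (1998), pp. 373–382.

[4] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, pp. 69–87.

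[5] A. Ene and H. L. Nguyen: A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

[6] D. Eppstein: Geometric lower bounds for parametric matroid optimization. *Discrete & Computational Geometry*, **20** (1998), pp. 463–476.

[7] D. Eppstein: A stronger lower bound on parametric minimum spanning trees. arXiv:2105.05371, 2021.

[8] G. Frederickson and R. Solis-Oba: Algorithms for measuring perturbability in matroid optimization. *Combinatorica*, **18** (1998), pp. 503–518.

[9] G. Frederickson and R. Solis-Oba: Increasing the weight of minimum spanning trees. *Journal of Algorithms*, **33** (1999), pp. 244–266.

[10] S. Fujishige: *Submodular Functions and Optimization (Second Edition)*. Elsevier, Amsterdam, 2005.

[11] G. H. Hardy and E. M. Wright: *An Introduction to the Theory of Numbers (Sixth Edition)*. Oxford University Press, Oxford, 2008.

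[12] V. Jarník: Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*, **24** (1926), pp. 500–518.

[13] A. Jüttner: On budgeted optimization problems. *SIAM Journal on Discrete Mathematics*, **20** (2006), pp. 880–892.

[14] K. Nagano: A faster parametric submodular function minimization algorithm and applications. Technical Report METR 2007–43, University of Tokyo, 2007.

[15] N. Zadeh: A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, **5** (1973), pp. 255–266.
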